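# Tight Bounds and a Trichotomy for the Modal Mu-Calculus with Backwards Modalities over Pushdown Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of computing the denotation of a modal $\mu$-calculus formula with backwards modalities over a pushdown system whose propositions depend on the control state and top character. For $n$ control states, $s\ge5$ characters, formula length $\ell$ above a fixed constant and nesting depth $2\le m\le\ell$, the worst case requires $\Theta(ns\ell)$ alternating automaton states and, unconditionally, deterministic time $2^{\Theta(ns\ell\log m)}$. For a fixed set of control states, we also classify all hereditary restrictions on the push commands. The hardest fixed formulas are in P, PSPACE-complete or EXPTIME-complete, depending on the induced matchings that these commands contain.

## 1 Introduction

Hague and Ong [9] extended the saturation method for pushdown systems to the $\mu$-calculus with backwards modalities. With $n,s,\ell,m$ as above, they give bounds of $O(ns\ell m)$ automaton states and $2^{O(ns\ell m)}$ time. They point out that the extension puts the stack alphabet into the exponent. We ask how far these bounds can be improved, and which systems force the dependence on the alphabet. Throughout, propositions depend only on the control state and top character. Our lower bounds therefore also cover the regular valuations allowed in [9].

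In the worst case, only the dependence on $m$ can be improved. It disappears from the number of states and becomes $\log m$ in the exponent (Theorem 1). Both bounds are then optimal in all parameters simultaneously, once $s$ and $\ell$ exceed fixed constants (Theorems 2 and 3). No complexity assumption is needed.

The dependence on the alphabet has a combinatorial cause. For each character $b$, the push commands with return address $b$ form a bipartite graph between callers and callees. Fix the control states and restrict the push commands to any hereditary class, leaving the other commands free. If these graphs have bounded induced matchings, every fixed formula can be checked in polynomial time. If one character per system can have arbitrarily large induced matchings, but two cannot, the hardest fixed formulas are PSPACE-complete. If two can, they are EXPTIME-complete, even with a single control state (Theorem 4).

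Exponential upper bounds with backwards modalities also follow from the two-way automata of Kupferman, Piterman and Vardi [12, 14]. For forwards modalities, Walukiewicz [18] proved EXPTIME-hardness for a fixed formula, and Mayr [13] for one control state. When both the formula and the control states are fixed, the forwards problem is polynomial [18]. These results do not put the alphabet in the exponent, and we know of no earlier lower bound in the product of the parameters, or classification by push commands.

Our upper bounds adapt Walukiewicz's summary game, the automata of Cachat [3] and Serre [15], and the usual reversal of a push through an intermediate state (see [5, 9]). We count neighbourhoods by induced matchings as Belmonte and Vatshelle do [1]. The idea of keeping a computation on the stack, subject to challenges, comes from [6, 18].

## 2 Preliminaries

A pushdown system has a set $\mathcal P$ of $n$ control states and an alphabet $\Sigma$ of $s$ characters. A *head* is an element of $H=\mathcal P\times\Sigma$. For $h=(p,a)$ we write $hw$ for the configuration $\langle p,aw\rangle$, and call $w$ its *tail*. There are three kinds of command.

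- A *pop* $h\to p\,\varepsilon$ takes $hw$ to $\langle p,w\rangle$.
- A *rewrite* $h\to h'$ takes $hw$ to $h'w$.
- A *push* $h\to h'b$ takes $hw$ to $h'bw$.

The character $\bot\in\Sigma$ occurs at the bottom of every stack and nowhere else, and all commands preserve this. As in [9], let $\overline{Push}(h,b)=\{h' \mid h'\to hb\}$.

**Definition 1 (Width).** An *induced matching of size $k$ at $b$* consists of heads $h_i,h'_i$, for $0\le i<k$, such that $h'_j\to h_ib$ is a command exactly when $i=j$. The *width* of $b$ is the largest such $k$.

Formulas are given by
$$\varphi ::= \mathsf A\mid\neg\mathsf A\mid Z\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\Diamond\varphi\mid\Box\varphi\mid\overline\Diamond\varphi\mid\overline\Box\varphi\mid\mu Z.\varphi\mid\nu Z.\varphi .$$
The system interprets each proposition $\mathsf A$ as a set of heads. The modalities $\Diamond,\Box$ range over successors, and $\overline\Diamond,\overline\Box$ over predecessors. Bound variables are renamed apart. Let $\chi$ be a closed formula with at most $\ell$ nodes in its syntax tree and at most $m$ nested binders, where $2\le m\le\ell$. *Model checking* asks whether a given configuration belongs to the denotation $[\![\chi]\!]$.

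We use the evaluation game, whose positions pair a subformula with a configuration. Éloise owns $\vee,\Diamond,\overline\Diamond$ and false literals. Abelard owns $\wedge,\Box,\overline\Box$ and true literals. A player who cannot move loses. From a binder or its variable, play moves to the body of the binder.

If the binder of $Z$ lies under $j$ others, the move from $Z$, called *unfolding*, has priority $2(m-j)$ for $\nu$ and $2(m-j)-1$ for $\mu$. Other moves have priority $0$. Éloise wins an infinite play if the greatest priority seen infinitely often is even. She wins from $(\chi,c)$ exactly when $c\in[\![\chi]\!]$, and parity games are positionally determined [2, 7].

An *alternating automaton* has transitions $x\xrightarrow{b}S$ from states to sets of states. A state accepts $\varepsilon$ if it is final. It accepts $bw$ if it has a $b$-transition to a set whose members all accept $w$. Each control state $p$ has an initial state, and $\langle p,w\rangle$ is accepted if that state accepts $w$.

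We use four published results.

- **(F1)** A parity game with $M$ positions and $d$ priorities can be solved in time $(M+2^d)^{O(1)}$ [4].
- **(F2)** Parity games on one-counter systems, with unit updates and zero tests, can be solved in PSPACE [16].
- **(F3)** Non-emptiness is PSPACE-hard for alternating finite automata over one letter, with transitions given by positive Boolean formulas [10, 11].
- **(F4)** Every language decidable in deterministic time $2^{O(|y|)}$ on input $y$ is accepted by an alternating linear bounded automaton [6].

## 3 The Algorithm

A *node* is a pair of a subformula of $\chi$ and a head. We write the position $(\psi,hw)$ as $(v,w)$, where $v=(\psi,h)$. We route every move that shortens the tail through an *exit*. The set $X$ of exits has two kinds of member, each with a set $Ret(x,b)$ of nodes for every character $b$.

- A *forwards exit* is $[\psi,p]$, where $p\in\mathcal P$ and $\psi$ is $\chi$ or the argument of a forwards modality. It belongs to Éloise, and $Ret([\psi,p],b)=\{(\psi,(p,b))\}$.
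- A *backwards exit* is $[\theta,h]$, where $h\in H$ and $\theta$ is a subformula $\overline\Diamond\psi$ or $\overline\Box\psi$. It belongs to the owner of $\theta$, and $Ret([\theta,h],b)=\{\psi\}\times\overline{Push}(h,b)$.

A forwards move along a pop, to $(\psi,\langle p,w\rangle)$, now goes to $([\psi,p],w)$. The backwards moves along pushes from $((\theta,h),w)$ are replaced by one move to $([\theta,h],w)$, which is always available. From $(x,bw)$, the owner of $x$ moves to some $(v,w)$ with $v\in Ret(x,b)$. From $(x,\varepsilon)$ there is no move. These changes preserve the winner.

Every move from a node now either keeps the tail or prefixes one character $b$ to it. We call the latter an *ascent over $b$*. It follows a push forwards or a pop backwards. The moves available at a node do not depend on the tail, so we allow all tails in $\Sigma^*$.

For $S\subseteq X$, let $\mathcal G_S$ be this game with Éloise declared the winner at $(x,\varepsilon)$ exactly when $x\in S$. The evaluation game is $\mathcal G_{X_A}$, where $X_A$ is the set of Abelard's exits. Let $W(S)$ be the set of nodes $v$ such that Éloise wins $\mathcal G_S$ from $(v,\varepsilon)$, and put
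$$F_b(S)=\{x\notin X_A\mid Ret(x,b)\cap W(S)\neq\emptyset\}\ \cup\ \{x\in X_A\mid Ret(x,b)\subseteq W(S)\}.$$

**Lemma 1 (Denotation).** Take the automaton with states $X$, final states $X_A$, initial states $[\chi,p]$, and transitions $x\xrightarrow{b}S$ for $x\in F_b(S)$. It accepts $[\![\chi]\!]$. The set $T(w)$ of states accepting $w$ satisfies $T(\varepsilon)=X_A$ and $T(bw)=F_b(T(w))$.

*Proof.* The recurrence holds because $F_b$ is monotone. Let $T'(w)$ be the set of exits $x$ such that Éloise wins the evaluation game from $(x,w)$. Until it reaches an exit with tail $w$, a play from $(v,w)$ is a play from $(v,\varepsilon)$ with $w$ appended to every tail. The parity condition ignores finite prefixes, so she wins from $(v,w)$ exactly when $v\in W(T'(w))$. Hence $T'$ satisfies the same recurrence, and $T'=T$. Finally, $[\chi,p]\in T'(w)$ says that $\langle p,w\rangle\in[\![\chi]\!]$. ∎

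It remains to compute $W(S)$. Order the priorities by their value to Éloise, as in [17], and add a top element:
$$2m-1\prec\dots\prec3\prec1\prec0\prec2\prec\dots\prec2m\prec\infty .$$
The numerical maximum of two priorities is $\preceq$-monotone in each argument, and the even priorities are upwards closed among priorities. This gives the following fact.

> $(*)$ If $i_t\preceq j_t$ for all $t$, and the sequence of priorities $(i_t)$ satisfies the parity condition, then so does $(j_t)$.

A *claim* is a map $R:X\to\{0,\dots,2m,\infty\}$. It promises that, if play leaves through $x$, the greatest priority seen since the claim will be $\succeq R(x)$.

**Definition 2 (Admissible Claims).** A *$b$-neighbourhood* is a set $\{h\mid\overline{Push}(h,b)\cap Y\ne\emptyset\}$ with $Y\subseteq H$. A claim $R$ is *$b$-admissible* if, for every priority $i$, the following are $b$-neighbourhoods:

- $\{h\mid R([\theta,h])\preceq i\}$, for each subformula $\theta=\overline\Diamond\psi$;
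- $\{h\mid R([\theta,h])\succ i\}$, for each subformula $\theta=\overline\Box\psi$.

We may designate one character $b_*$ as *counted*. The *summary game* has positions $(u,R,i,t)$, where $u$ is a node or exit, $R$ is a claim, $i$ is a priority and $t\in\mathbb N$. The owner of $u$ chooses a move as before, and one of the following steps is taken.

1. A move to $u'$ that keeps the tail and has priority $j$ leads to $(u',R,\max(i,j),t)$, with priority $j$.
2. An ascent to $v'$ over $b_*$ leads to $(v',R,i,t+1)$. From an exit position $(x,R,i,t)$ with $t>0$, the owner moves to $(v,R,i,t-1)$ for some $v\in Ret(x,b_*)$.
3. At an ascent to $v'$ over an uncounted $b$, Éloise chooses a $b$-admissible claim $R'$. Abelard may *enter*, moving to $(v',R',0,0)$. Alternatively he may *skip*, choosing $x$ with $R'(x)\ne\infty$. The owner of $x$ then chooses $v\in Ret(x,b)$, and play moves to $(v,R,\max(i,R'(x)),t)$ with priority $R'(x)$.
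4. An exit position $(x,R,i,0)$ is terminal. Éloise wins there exactly when $R(x)\preceq i$.

Unspecified priorities are $0$. Let $R_S(x)$ be $2m-1$ for $x\in S$, and $\infty$ otherwise. The algorithm puts $v$ into $W(S)$ if Éloise wins from $(v,R_S,0,0)$.

### 3.1 Correctness

**Lemma 2 (Soundness).** If Éloise wins the summary game from $(v,R_S,0,0)$, then $v\in W(S)$.

*Proof.* Fix a winning strategy. While playing $\mathcal G_S$, Éloise maintains a summary play $\pi$ that follows this strategy and ends at the current node or exit. The ascents entered in $\pi$ are the uncounted ascents not yet undone, and the counter is the number of leading copies of $b_*$ in the tail. Each step of $\pi$ stands for a non-empty segment of the real play, whose greatest priority is $\succeq$ the priority of the step.

Moves under rules 1 and 2 are copied between the games. At an uncounted ascent she extends $\pi$ by her claim and lets Abelard enter.

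Suppose the real play reaches $(x,bw)$ with $b$ uncounted. Then $\pi$ ends in $(x,R',i,0)$, where $R'$ is the claim of the last entered ascent. Her strategy is winning, so $R'(x)\preceq i$. Also $i$ is $\preceq$ the greatest real priority since that ascent. She cuts $\pi$ back to the claim $R'$ and lets Abelard skip with $x$. The choice from $Ret(x,b)$ is then copied. This preserves the invariant.

She is therefore never stuck. If the real play ends at $(x,\varepsilon)$, then $R_S(x)\ne\infty$, so $x\in S$.

Suppose the real play is infinite. Call a moment *stable* if no ascent entered in the current $\pi$ is ever undone. At such a moment, $\pi$ is a prefix of all its later values. Every unstable moment is followed by a stable one: among its entered ascents that are eventually undone, wait until the oldest is undone. Hence $\pi$ converges to an infinite play following her strategy, whose segments partition the real play. She wins the real play by $(*)$. ∎

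**Lemma 3 (Completeness).** If $v\in W(S)$, then Éloise wins the summary game from $(v,R_S,0,0)$.

*Proof.* Fix a positional winning strategy $\sigma$ in $\mathcal G_S$. Éloise maintains a real play that follows $\sigma$ and ends at the current node or exit. Its tail is $b_*^{\,t}$ followed by the tail created by the last entered ascent, if any. Each summary step stands for a non-empty real segment, whose greatest priority is $\preceq$ the priority of the step. Moves under rules 1 and 2 are copied.

Consider an uncounted ascent to $(v',bw)$. For each node $u$, consider the paths following $\sigma$ from $(v',bw)$ to $(u,w)$ that have tail $w$ only at the end. Let $r(u)$ be the $\preceq$-least of their greatest priorities, or $\infty$ if there is no such path. Éloise claims
$$R'(x)=\begin{cases}\min_\preceq\{r(u)\mid u\in Ret(x,b)\}&\text{if }x\notin X_A,\\ \max_\preceq\{r(u)\mid u\in Ret(x,b)\}&\text{if }x\in X_A,\end{cases}$$
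where $\min\emptyset=\infty$ and $\max\emptyset=2m-1$. This claim is admissible. For $\overline\Diamond\psi$ take $Y=\{h\mid r(\psi,h)\preceq i\}$, and for $\overline\Box\psi$ take its complement.

**Case: Abelard skips with $x$.** If $x$ is hers, she chooses $u\in Ret(x,b)$ with $r(u)=R'(x)$. If $x$ is his, any $u$ he chooses has $r(u)\preceq R'(x)$. In both cases $r(u)\neq\infty$, and she extends the real play by a path witnessing $r(u)$.

**Case: Abelard enters.** She copies the ascent. Suppose the summary play later ends at $(x,R',i,0)$, with no further ascent entered. The real play has then gone from $(v',bw)$ to $(x,bw)$ without having tail $w$, and with greatest priority $\preceq i$. If $x$ is hers, the move chosen by $\sigma$ gives some $u\in Ret(x,b)$ with $r(u)\preceq i$. If $x$ is his, every $u\in Ret(x,b)$ has $r(u)\preceq i$. Thus $R'(x)\preceq i$, and she wins.

If rule 4 applies before any ascent is entered, the real play is at $(x,\varepsilon)$. Then $x\in S$, and she wins. She is never stuck, and she wins infinite plays by $(*)$. ∎

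### 3.2 Complexity

**Theorem 1 (Upper Bounds).** If $\chi$ has $f$ forwards and $\beta$ backwards modalities, then $[\![\chi]\!]$ is accepted by an alternating automaton with at most $\beta ns+(f+1)n$ states. This automaton can be computed in time $2^{O(ns\ell\log m)}$.

*Proof.* The first bound counts the exits. With no counted character, the summary game has $t=0$ throughout. There are $(2m+2)^{|X|}$ claims, so the game has size $2^{O(ns\ell\log m)}$. Admissibility can be tested by trying all $Y\subseteq H$. There are at most $2\ell+1$ priorities. By (F1) and Lemmas 2 and 3, we can compute $W(S)$ for all $2^{|X|}$ sets $S$ in the stated time. Lemma 1 gives the automaton. ∎

## 4 The Lower Bounds

In this section $\Sigma$ contains $0$, $1$ and $\bot$. The heads called $r_i$, $r'_i$ and $r_*$ are distinct and use the other $s-3$ characters. We omit the final $\bot$ from configurations.

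**Theorem 2 (State Lower Bound).** Let $k$ and $\beta$ be coprime positive integers with $k<n(s-3)$. There is a system with $n$ control states and $s$ characters over which every alternating automaton for $\mu Y.\overline\Diamond^{\,\beta}(\mathsf A\vee Y)$ has at least $k\beta$ states.

*Proof.* Take the commands $r_{i+1}\to r_ib$, for $i\in\mathbb Z_k$ and $b\in\{0,1\}$, together with $r_*\to r_{k-1}1$. Let $\mathsf A=\{r_*\}$ and $N=k\beta$.

For a binary word $w$, taking $j\geq1$ backwards steps from $r_0w$ removes the first $j$ letters of $w$. The head reached is $r_{j\bmod k}$, or alternatively $r_*$ if $k\mid j$ and $w_j=1$. Configurations with head $r_*$ have no predecessors. So the formula holds at $r_0w$ exactly when $w_j=1$ for some positive multiple $j$ of $N$.

In particular, for $w\in\{0,1\}^N$ and $1\le j\le N$, it holds at $r_00^{N-j}w$ exactly when $w_j=1$. Acceptance of this configuration depends on $w$ only through the set of states accepting $w\bot$. These $2^N$ sets are therefore distinct, and there are at least $N$ states. ∎

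For $s\ge5$, take $\beta$ a power of two and $k$ the largest odd number below $n(s-3)$. This gives $\Omega(ns\ell)$ states. Moreover, the ratio of $k\beta$ to the upper bound $\beta ns+n$ tends to $1$ as $s$ grows.

### 4.1 The Construction

For the time bound we simulate a machine with $N=\Omega(ns\ell)$ cells of $\Omega(\log m)$ bits each. The stack records everything that the machine writes. To look up a cell, the head and the current subformula together count modulo $N$. This leaves no room to remember the value being checked, so we compare values using the parity condition.

**The machine.** An *alternating queue machine* has states $Q$, an initial state $q_0$ and an alphabet $\Gamma$. For each $q\in Q$ and $a\in\Gamma$ it has a positive Boolean formula $\delta(q,a)$ over $Q\times\Gamma$, with constants allowed. From $(q,ay)$ the players descend $\delta(q,a)$, with Éloise resolving disjunctions and Abelard conjunctions. At an atom $(q',a')$ they continue from $(q',ya')$. The machine accepts $y$ if Éloise can force the constant true from $(q_0,y)$. Otherwise Abelard has a strategy that avoids it.

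Fix a deterministic universal Turing machine $\mathcal U$. On a binary input $z=\langle e,y\rangle$, it simulates the machine with code $e$ on the whole of $z$. Simulating $t$ steps takes at most $C_e(t+|z|)^2$ steps.

By (F4), some alternating linear bounded automaton accepts a word $y$ of bits and blanks exactly when $\mathcal U$ rejects, within $2^{|y|}$ steps, the word obtained by deleting the blanks. Fix a queue machine $M$ that simulates this automaton when started on $\triangleright y$. It keeps the tape in its queue, with the head position marked, and rotates the queue to perform each step. For a left move, Éloise guesses the cell preceding the head, and the next letter verifies the guess. By using copies, we ensure that $M$ never writes any of the four *input letters*: $\triangleright$, the blank $\sqcup$ and the two bits.

For $g\ge1$, call the elements of $\Gamma^g$ *digits*, and number them $1,\dots,d$. Composing $g$ steps of $M$ gives formulas $\delta_g(q,v)$, of size $2^{O(g)}$, which read the digit $v$ and append one digit. The four digits $a\sqcup^{g-1}$, with $a$ an input letter, are *initial*. They are never appended.

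For $|z|<N$, let $v_1,\dots,v_N$ be the initial digits of the letters of $\triangleright z\sqcup^{N-|z|-1}$. Then
$$M\text{ accepts }v_1\cdots v_N\iff\mathcal U\text{ rejects }z\text{ within }2^{Ng-1}\text{ steps}.\tag{1}$$

**The system.** A formula context $\mathrm{Op}$ *leads from $c$ to $c'$* if, from $(\mathrm{Op}\,\varphi,c)$, each player can ensure that after finitely many moves either that player has won or play has reached $(\varphi,c')$.

**Definition 3 (Register).** A *register of size $k$* in a system consists of distinct heads $r_i$ for $i\in\mathbb Z_k$, a proposition $\mathsf{zero}=\{r_0\}$, and the following formulas and contexts without fixed points. Here $b\in\{0,1\}$ and $w\in\{0,1\}^*$.

1. $\mathrm{top}_b$ holds at $r_iw$ exactly when $w$ begins with $b$.
2. $\mathrm{Inc}$ leads from $r_iw$ to $r_{i+1}w$.
3. $\mathrm{Push}_b$ leads from $r_iw$ to $r_ibw$.
4. $\mathrm{Pop}$ leads from $r_ibw$ to $r_iw$, and $\mathrm{Pop}\,\varphi$ is false at $r_i\varepsilon$.

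For $s\ge5$, let $k$ be the largest power of two with $2k\le n(s-3)$. Then $k\ge ns/10$. Fix a control state $p_0$. The system $\mathbb P_{n,s}$ has, for $i\in\mathbb Z_k$, the commands
$$r_i\to r_i0,\qquad r_i\to r_i1,\qquad r_i\to r'_i,\qquad r'_i\to r_{i+1},\qquad r'_i\to p_0\,\varepsilon .$$
Let $\mathsf{reg}$ be the set of all $r_i$, let $\mathsf{aux}$ be the set of all $r'_i$, and let $\mathsf{is}_b=\{(p_0,b)\}$. Write $\Diamond_{\mathsf A}\varphi$ for $\Diamond(\mathsf A\wedge\varphi)$, and similarly for $\overline\Diamond$. The only transitions between two heads in $\mathsf{reg}$ are pushes. Hence we obtain a register from
$$\begin{aligned}
\mathrm{top}_b&=\Diamond_{\mathsf{aux}}\Diamond\,\mathsf{is}_b,&\mathrm{Inc}\,\varphi&=\Diamond_{\mathsf{aux}}\Diamond_{\mathsf{reg}}\varphi,\\
\mathrm{Push}_b\,\varphi&=\Diamond_{\mathsf{reg}}(\mathrm{top}_b\wedge\varphi),&\mathrm{Pop}\,\varphi&=\overline\Diamond_{\mathsf{reg}}\varphi .
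\end{aligned}$$
The backwards modality lets $\mathrm{Pop}$ shorten the stack while retaining the whole head.

**The formula.** For a binary word $u$, let $\mathrm{Push}_u$ push its letters from last to first. Define prefix tests by $\mathrm{top}_{bu}=\mathrm{top}_b\wedge\mathrm{Pop}\,\mathrm{top}_u$ for non-empty $u$. For a formula $\alpha$ without variables, let $\mathrm{If}(\alpha,\varphi,\psi)=(\alpha\wedge\varphi)\vee(\neg\alpha\wedge\psi)$, with the negation pushed inwards.

Let $L$ be a power of two and $B=2d+1$. Encode a digit $v$ by the *block* $\bar v=01^v0^{B-v-1}$, and put $v^*=d+1-v$. Number the *tags* $\tau\in Q\cup\{\mathsf{ge},\mathsf{le}\}$ by distinct positive integers. Define
$$\begin{aligned}
\mathrm{Find}\,\varphi&=\mathrm{Push}_{0^B}\ \mu Y.\ \mathrm{Pop}^L\,\mathrm{Inc}\ \mathrm{If}(\mathsf{zero}\wedge\mathrm{top}_{01},\ \varphi,\ Y),\\
\mathrm{Rewind}\,\varphi&=\mu Y.\ \mathrm{If}\Big(\bigvee_{v\text{ initial}}\mathrm{top}_{\bar v},\ \varphi,\ \mathrm{Pop}^BY\Big),\\
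\mathrm{Go}(\tau,j)&=\mathrm{Push}_{1^\tau0}\,Z_j,\\
\chi_{L,g}&=\nu Z_{2d}.\,\mu Z_{2d-1}\cdots\nu Z_2.\,\mu Z_1.\ \bigvee_\tau\big(\mathrm{top}_{1^\tau0}\wedge\mathrm{Pop}^{\tau+1}\Phi_\tau\big).
\end{aligned}$$
Thus $\mathrm{Go}(\tau,j)$ unfolds $Z_j$ and continues at $\Phi_\tau$ with the configuration restored.

Let $\mathrm{Step}_{q,v}$ be $\delta_g(q,v)$ with each atom $(q',u)$ replaced by $\mathrm{Push}_{\bar u}\mathrm{Go}(q',1)$. The constants are written as $\mathsf{zero}\vee\neg\mathsf{zero}$ and $\mathsf{zero}\wedge\neg\mathsf{zero}$. The remaining formulas are
$$\begin{aligned}
\Phi_q&=\bigvee_v\big(\mathrm{Check}_v\wedge\mathrm{Step}_{q,v}\big),\\
\mathrm{Check}_v&=\begin{cases}\mathrm{Find}\ \mathrm{top}_{\bar v}&\text{if $v$ is initial},\\ \mathrm{Go}(\mathsf{ge},2v)\wedge\mathrm{Go}(\mathsf{le},2v^*)&\text{otherwise},\end{cases}\\
\Phi_{\mathsf{ge}}&=\mathrm{Find}\bigvee_{u\text{ not initial}}\big(\mathrm{top}_{\bar u}\wedge\mathrm{Rewind}\ \mathrm{Go}(q_0,2u-1)\big),\\
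\Phi_{\mathsf{le}}&=\mathrm{Find}\bigvee_{u\text{ not initial}}\big(\mathrm{top}_{\bar u}\wedge\mathrm{Rewind}\ \mathrm{Go}(q_0,2u^*-1)\big).
\end{aligned}$$
Call the first form of $\mathrm{Check}_v$ *direct*. When $g=1$, we instead use direct checks for all digits, and omit the tags $\mathsf{ge},\mathsf{le}$ and the binders of $Z_2,\dots,Z_{2d}$. So $\chi_{L,1}$ has nesting depth $2$ and only least fixed points.

### 4.2 Correctness

Take any system with a register whose size $k$ is a power of two, and let $N=kL$. For digits $v_1,\dots,v_t$, write $w_t=\bar v_t\cdots\bar v_1$.

**Lemma 4 (Lookup).** For $t\ge N$, $\mathrm{Find}$ leads from $r_0w_t$ to $r_0w_{t-N+1}$.

*Proof.* After $j$ iterations, where $1\le j\le kB$, the head is $r_{j\bmod k}$ and $jL$ characters of $0^Bw_t$ have been removed. The word $01$ occurs exactly at the starts of the blocks $\bar v_i$. So the test succeeds exactly when $k\mid j$ and $B\mid jL$. Since $B$ is odd and $k,L$ are powers of two, this first happens at $j=kB$. At that point $NB$ characters have been removed, namely $0^B$ and $N-1$ blocks. ∎

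**Lemma 5 (Simulation).** Let $|z|<N$, take $v_1,\dots,v_N$ as in (1), and let $c_z=r_0\,1^{q_0}0\,w_N$. Then $c_z\in[\![\chi_{L,g}]\!]$ exactly when $\mathcal U$ rejects $z$ within $2^{Ng-1}$ steps.

*Proof.* We describe play on the assumption that both players follow the contexts to their destinations. A player who deviates can be defeated in finitely many moves.

Play first reaches $(\Phi_{q_0},r_0w_N)$. Each visit to this position begins a *round*. Within a round, $(\Phi_q,r_0w_t)$ represents the configuration $(q,v_{t-N+1}\cdots v_t)$ of $M$, and the initial digits among $v_1,\dots,v_t$ are exactly the first $N$. Let $u=v_{t-N+1}$ be the front of the queue.

Éloise names a digit $v$. If $v=u$ and Abelard chooses $\mathrm{Step}_{q,v}$, the players simulate $g$ steps of $M$. Unless they reach a constant, they unfold $Z_1$ and arrive at the position representing the new configuration. If Abelard chooses $\mathrm{Check}_v$, Lemma 4 gives three cases.

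**Case: the check is direct.** Play ends, and Éloise wins exactly when $v=u$.

**Case: the check is not direct and $u$ is initial.** Here $v\ne u$. Every test $\mathrm{top}$ in the disjunction following $\mathrm{Find}$ fails, and Éloise loses.

**Case: the check is not direct and $u$ is not initial.** Here $t-N+1>N$, so $\mathrm{Find}$ leaves $w_N$ intact. Then $\mathrm{Rewind}$ leads to $r_0w_N$, and a new round begins. If Abelard chose $\mathsf{ge}$, the greatest index of a variable $Z_j$ unfolded in the completed round is $\max(2v,2u-1)$. This is even exactly when $v\ge u$. If he chose $\mathsf{le}$, it is $\max(2v^*,2u^*-1)$, which is even exactly when $v\le u$.

The loops on $Y$ terminate, and the $Z_j$ are bound outermost. So Éloise wins an infinite play exactly when the greatest index unfolded infinitely often is even.

Suppose $M$ accepts $v_1\cdots v_N$. Éloise always names the true digit and follows her winning strategy for $M$, restarting it in each round. Every round is finite. It either ends in her victory or has an even greatest index. Hence she wins.

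Suppose $M$ does not accept. While Éloise names true digits, Abelard chooses $\mathrm{Step}$ and follows his strategy for $M$, restarting it in each round. At the first false digit he chooses $\mathrm{Check}$. If the check is not direct, he takes $\mathsf{ge}$ when $v<u$ and $\mathsf{le}$ when $v>u$. Every finite round ends in his victory or has an odd greatest index. In an infinite round, the only $Z_j$ unfolded is $Z_1$. Hence he wins.

The lemma now follows from (1). ∎

### 4.3 Complexity

**Theorem 3 (Time Lower Bound).** There are constants $\gamma>0$ and $\ell_0$ with the following property. For $\ell\ge\ell_0$ and $2\le m\le\ell$, there are formulas $\chi^{\ell,m}$ of length at most $\ell$ and nesting depth at most $m$ such that every deterministic Turing machine for model checking takes more than
$$2^{\gamma\,ns\ell\log m}$$
steps on $\mathbb P_{n,s}$, $\chi^{\ell,m}$ and some configuration of length $O(ns\ell^2)$. For each machine, this holds for all but finitely many such tuples $(n,s,\ell,m)$ with $n\ge1$ and $s\ge5$.

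*Proof.* The register contexts of $\mathbb P_{n,s}$ are independent of $n$ and $s$, and each uses its argument once. The number of copies of $\mathrm{Find}$ in $\chi_{L,g}$ is bounded independently of $L$ and $g$. So there is a constant $C\geq2$ such that $\chi_{L,g}$ has length at most $CL+C^g$ and nesting depth at most $2d+2\le C^g$.

Let $\ell_0=2C$. Take the largest power of two $L$ with $CL\le\ell/2$. Take the largest $g\ge1$ with $C^g\le m/2$, or $g=1$ if there is none. Then $\chi^{\ell,m}=\chi_{L,g}$ meets the bounds on length and depth. Moreover $N=kL=\Theta(ns\ell)$ and $Ng=\Omega(ns\ell\log m)$, with absolute constants. The configuration $c_z$ has length $NB+O(1)=O(ns\ell^2)$.

Let $\mathcal A$ decide model checking. Consider the machine which, on input $z=\langle e',(n,s,\ell,m)\rangle$ with the numbers in binary, builds $(\mathbb P_{n,s},\chi^{\ell,m},c_z)$ and runs $\mathcal A$ on it. Let $e$ be its code, and take $e'=e$. For all but finitely many tuples we have $|z|<N$, so $c_z$ is defined. The instance is built in time $(ns\ell)^{O(1)}$.

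Suppose $\mathcal U$ halts on $z$ within $2^{Ng-1}$ steps. By Lemma 5, the instance is then positive exactly when $\mathcal U$ rejects $z$, that is, exactly when $\mathcal A$ rejects the instance. This is a contradiction. Hence the running time $t$ of $\mathcal A$ on the instance satisfies
$$C_e\big(t+(ns\ell)^{O(1)}\big)^2>2^{Ng-1}.$$
It follows that $t>2^{Ng/3}$ for all but finitely many tuples. ∎

Membership in an alternating automaton can be tested in polynomial time. So the same bound, with a smaller $\gamma$, applies to every deterministic algorithm that computes such an automaton for the denotation.

## 5 The Trichotomy

Fix the set $\mathcal P$ of control states, and let $\mathcal K$ be a class of finite sets of push commands over $\mathcal P$. Call $\mathcal K$ *hereditary* if it is closed under injective renaming of characters other than $\bot$, and under deleting all commands that mention a given character. A *$\mathcal K$-system* has control states $\mathcal P$ and a set of push commands belonging to $\mathcal K$. It may have any further characters, any pop and rewrite commands, and any interpretation of the propositions.

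For a set of push commands, list the widths of its characters in non-increasing order, with repetitions and padded with zeros. Let $\kappa_1\ge\kappa_2$ be the first two entries.

**Theorem 4 (Trichotomy).** Let $\mathcal K$ be hereditary. Consider model checking a fixed formula, with a $\mathcal K$-system and a configuration as input.

1. If $\kappa_1$ is bounded on $\mathcal K$, the problem is in P for every formula. Moreover, a nondeterministic automaton for the denotation can be computed in polynomial time.
2. If $\kappa_1$ is unbounded and $\kappa_2$ is bounded, the problem is in PSPACE for every formula, and PSPACE-complete for some formula.
3. If $\kappa_2$ is unbounded, the problem is in EXPTIME for every formula, and EXPTIME-complete for some formula.

The hard formulas do not depend on $\mathcal K$ and use only least fixed points.

We do not assume that $\mathcal K$ is decidable. The reductions therefore need the following lemma.

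**Lemma 6 (Uniform Witnesses).** Let $j\in\{1,2\}$, and suppose $\kappa_j$ is unbounded on the hereditary class $\mathcal K$. Given $k\ge3$, one can compute in time polynomial in $k$ a member of $\mathcal K$, together with induced matchings of size $k$ at $j$ distinct characters other than $\bot$.

*Proof.* The width of $\bot$ is at most $n$. So there are members $U\in\mathcal K$ with arbitrarily large induced matchings at $j$ other characters. The commands in these matchings do not mention $\bot$. Index the $j$ matchings by a common initial segment of $\mathbb N$.

For each increasing triple of indices, list in a fixed order the $6j$ heads with those indices and the $j$ distinguished characters. Colour the triple by the following data, expressed in terms of positions in the list:

- the control states of the heads;
- the equalities between the characters involved;
- the commands of $U$ that mention only those characters.

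There are finitely many colours, because $\mathcal P$ is fixed. By Ramsey's theorem and the pigeonhole principle, one colour has arbitrarily large monochromatic index sets as $U$ varies. Fix this colour.

Take a monochromatic set of $k$ indices. Delete all characters except the distinguished ones and those of the heads with these indices. The result belongs to $\mathcal K$ and retains induced matchings of size $k$. An equality involves two characters and a command involves at most three, so each is decided within some triple of indices. Thus the colour and $k$ determine the result up to renaming, and it can be written down in polynomial time. ∎

*Proof of Theorem 4.*

**Case: the upper bounds.** Part 3 follows from Theorem 1.

For the other parts, suppose $b$ has width at most $\kappa$. Take an inclusion-minimal set $Y$ defining a given $b$-neighbourhood. Each $y\in Y$ then has a head $h$ with $\overline{Push}(h,b)\cap Y=\{y\}$. These pairs form an induced matching, so $|Y|\le\kappa$. Hence there are at most $(ns+1)^\kappa$ different $b$-neighbourhoods.

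A $b$-admissible claim is determined by its values on the forwards exits and by at most $(2m+1)\ell$ neighbourhoods. Since $n$, $\ell$ and $m$ are fixed, all $b$-admissible claims can be listed in polynomial time for fixed $\kappa$.

In part 1, use no counted character. The summary game from $(v,R_S,0,0)$ involves only $R_S$ and admissible claims. It has polynomial size and a fixed number of priorities, so $F_b(S)$ is computable in polynomial time. Lemma 1 then solves model checking with one such computation for each stack position.

Each set $F_b(S)$ is determined by its forwards exits and one $b$-neighbourhood for each backwards subformula. So only polynomially many sets $T(w)$ occur, and they can be generated from $X_A$. They are the states of a deterministic automaton reading the stack from the bottom. Its reversal is the required nondeterministic automaton.

In part 2, let $\kappa$ bound $\kappa_2$. At most one character has width greater than $\kappa$. We find it by trying all candidate matchings of size $\kappa+1$, and make it the counted character. The summary game is now a one-counter parity game with polynomially many control states. The reset in rule 3 is implemented by a loop of priority $0$ that decrements the counter to zero. By (F2), $F_b(S)$ is computable in polynomial space, and Lemma 1 again solves model checking.

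**Case: EXPTIME-hardness.** Apply Lemma 6 with $j=2$, and rename the distinguished characters $0$ and $1$. For each $b\in\{0,1\}$ we have heads $x^b_i,y^b_i$, with $i\in\mathbb Z_k$, such that $y^b_{i'}\to x^b_ib$ is a command exactly when $i=i'$. These four families of heads may overlap, and other push commands may be present.

Add heads $r_i,\hat x^b_i,\hat y^b_i$ and $r'$, each with its own fresh character, and the commands
$$r_i\to\hat x^b_i,\quad \hat x^b_i\to x^b_i,\quad r_i\to\hat y^b_i,\quad\hat y^b_i\to y^b_i,\quad r_i\to r_{i+1},\quad r_i\to r',\quad r'\to p_0\,\varepsilon .$$
No push is added, so this is a $\mathcal K$-system. Let $\mathsf x^b,\mathsf y^b,\hat{\mathsf x}^b,\hat{\mathsf y}^b$ and $\mathsf{reg}$ be propositions for the corresponding families, and let $\mathsf{aux}=\{r'\}$. Define $\mathrm{top}_b$ as before, and put
$$\begin{aligned}
\mathrm{Inc}\,\varphi&=\Diamond_{\mathsf{reg}}\varphi,\\
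\mathrm{Push}_b\,\varphi&=\Diamond_{\hat{\mathsf y}^b}\Diamond_{\mathsf y^b}\Diamond_{\mathsf x^b}\overline\Diamond_{\hat{\mathsf x}^b}\overline\Diamond_{\mathsf{reg}}(\mathrm{top}_b\wedge\varphi),\\
\mathrm{Pop}\,\varphi&=\bigvee_b\big(\mathrm{top}_b\wedge\Diamond_{\hat{\mathsf x}^b}\Diamond_{\mathsf x^b}\overline\Diamond_{\mathsf y^b}\overline\Diamond_{\hat{\mathsf y}^b}\overline\Diamond_{\mathsf{reg}}\varphi\big).
\end{aligned}$$

We check that this is a register. The old heads have only push commands, and the fresh heads other than $r'$ have only rewrites. From $r_iw$, the five modalities of $\mathrm{Push}_b$ must therefore visit
$$\hat y^b_iw,\quad y^b_iw,\quad x^b_{i'}b'w,\quad\hat x^b_{i'}b'w,\quad r_{i'}b'w$$
for some command $y^b_i\to x^b_{i'}b'$. The final test forces $b'=b$, and the induced matching then forces $i'=i$. Similarly, from $r_ibw$, the modalities of $\mathrm{Pop}$ must visit
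$$\hat x^b_ibw,\quad x^b_ibw,\quad y^b_iw,\quad\hat y^b_iw,\quad r_iw .$$
Both paths exist, and the other conditions of Definition 3 are immediate.

With these contexts, $\chi_{1,1}$ is a fixed formula. Given a language $A$ in EXPTIME, let $e$ be the code of an exponential-time machine that rejects $\langle e',y\rangle$ exactly when $y\in A$. For an input $y$, put $z=\langle e,y\rangle$. Choose a power of two $k>\max(|z|,2)$, polynomial in $|y|$, such that $\mathcal U$ halts on $z$ within $2^{k-1}$ steps. By Lemma 5, $y\in A$ exactly when $c_z\in[\![\chi_{1,1}]\!]$.

**Case: PSPACE-hardness.** We reduce from (F3), as is usual for one-counter systems (see [8]). View a one-letter alternating automaton as a graph whose vertices are its states and the gates of its transition formulas. Each state has an edge to the root of its formula, and each gate has edges to its arguments. Constants are gates without arguments. Number the vertices $0,\dots,k-1$, with $0$ the initial state, padding so that $k\ge3$.

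Apply Lemma 6 with $j=1$, and repeat the previous construction for $b=0$ only. Replace the commands $r_i\to r_{i+1}$ by commands $r_i\to r_{i'}$ for the edges $(i,i')$ of the graph. Label the heads $r_i$ by $\mathsf{or}$, $\mathsf{and}$, $\mathsf{state}$ and $\mathsf{final}$ according to their vertices. Let
$$\begin{aligned}\mathrm{Acc}=\mu Y.\ &(\mathsf{or}\wedge\Diamond_{\mathsf{reg}}Y)\vee(\mathsf{and}\wedge\Box(\neg\mathsf{reg}\vee Y))\\&\vee(\mathsf{state}\wedge\mathrm{Pop}\,\Diamond_{\mathsf{reg}}Y)\vee(\mathsf{final}\wedge\neg\mathrm{top}_0).\end{aligned}$$
By induction on $t$, and then on the transition formulas, $\mathrm{Acc}$ holds at $r_i0^t$ exactly when vertex $i$ accepts the word of length $t$. So the automaton is non-empty exactly when the fixed formula $\mu Z.(\mathrm{Acc}\vee\mathrm{Push}_0Z)$ holds at $r_0\varepsilon$. ∎

Two instances show the range of the theorem. With one control state and unrestricted pushes, a fixed formula is EXPTIME-complete, although every fixed forwards formula is polynomial there. On the other hand, suppose each return address is pushed from only one head, as when every call site of a program has its own return address. Then all widths are at most one, and for fixed control states every fixed formula is polynomial.

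## 6 Conclusion and Future Work

For propositions on heads, and above the stated constant thresholds, the optimal worst-case forms of the bounds of Hague and Ong are $\Theta(ns\ell)$ states and $2^{\Theta(ns\ell\log m)}$ deterministic time. For fixed control states and fixed formulas, the two largest widths determine the complexity of every hereditary class of push commands.

Our hardness proofs use rewrite and pop commands freely. It remains open to classify restrictions on all three kinds of command together, and to determine the constant in the exponent of the time bound.

## References

1. R. Belmonte and M. Vatshelle. Graph classes with structured neighborhoods and algorithmic applications. *Theoretical Computer Science* 511, 2013.
2. J. C. Bradfield and C. P. Stirling. Modal logics and mu-calculi: An introduction. In *Handbook of Process Algebra*, 2001.
3. T. Cachat. Uniform solution of parity games on prefix-recognizable graphs. In *INFINITY*, 2002.
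4. C. S. Calude, S. Jain, B. Khoussainov, W. Li and F. Stephan. Deciding parity games in quasipolynomial time. In *STOC*, 2017.
5. A. Carayol and M. Hague. Saturation algorithms for model-checking pushdown systems. arXiv:1405.5593, 2014.
6. A. K. Chandra, D. C. Kozen and L. J. Stockmeyer. Alternation. *Journal of the ACM* 28, 1981.
7. E. A. Emerson and C. S. Jutla. Tree automata, mu-calculus and determinacy. In *FOCS*, 1991.
8. S. Göller and M. Lohrey. Branching-time model checking of one-counter processes. arXiv:0909.1102, 2009.
9. M. Hague and C.-H. L. Ong. A saturation method for the modal mu-calculus with backwards modalities over pushdown systems. arXiv:1006.5906, 2010.
10. M. Holzer. On emptiness and counting for alternating finite automata. In *Developments in Language Theory*, 1995.
11. P. Jančar and Z. Sawa. A note on emptiness for alternating finite automata with a one-letter alphabet. *Information Processing Letters* 104, 2007.
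12. O. Kupferman and M. Y. Vardi. An automata-theoretic approach to reasoning about infinite-state systems. In *CAV*, 2000.
13. R. Mayr. Strict lower bounds for model checking BPA. *Electronic Notes in Theoretical Computer Science* 18, 1998.
14. N. Piterman and M. Y. Vardi. Global model-checking of infinite-state systems. In *CAV*, 2004.
15. O. Serre. Note on winning positions on pushdown games with ω-regular conditions. *Information Processing Letters* 85, 2003.
16. O. Serre. Parity games played on transition graphs of one-counter processes. In *FoSSaCS*, 2006.
17. J. Vöge and M. Jurdziński. A discrete strategy improvement algorithm for solving parity games. In *CAV*, 2000.
18. I. Walukiewicz. Pushdown processes: Games and model-checking. *Information and Computation* 164, 2001.
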